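# The photon cost of characterising low-loss linear-optical networks, and Heisenberg-limited tomography of projective measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-optical network is usually characterised by injecting known light and recording the output intensities. We determine, up to absolute constants, how many photons this takes. Suppose that an $n$-mode network loses at most a fraction $\gamma\le 1/2$ of any input and is read by ideal photon counters. Recovering its transfer matrix, up to row phases and with small operator-norm error $\varepsilon$, takes $\Theta(n^2/\varepsilon+\gamma n^2/\varepsilon^2)$ photons. An adaptive protocol with laser light and squeezed light attains this cost. Classical light needs order $n^2/\varepsilon^2$ photons, as does every source with $O(n)$ photons per pulse. We then show that, with ancillas, every projective measurement on $\mathbb C^n$ can be learned to small diamond distance $\varepsilon$ from $O(n^2/\varepsilon)$ parallel uses, although the device returns only classical outcomes. This order is optimal whenever no outcome has rank above $2n/3$.

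## Introduction

### Motivation

A linear-optical network (LON) maps input amplitudes $\alpha\in\mathbb C^n$ to output amplitudes $M\alpha$. Before it can be used, its transfer matrix $M$ has to be measured. Often the inputs can be shaped by a trusted distribution network, while the outputs lead directly to detectors. The phase of each row of $M$ is then invisible, and we measure errors by

$$d(M,M')=\min_D\|M-DM'\|.$$

Here $D$ ranges over diagonal unitaries and $\|\cdot\|$ is the operator norm. For lossless networks, an error $d$ changes the statistics of any $\ell$-photon counting experiment by at most $\ell d$ in total variation (cf. [1]).

Existing schemes use laser light [2] or two-photon interference [3,4]. Suess et al. [5] treated each row of $M$ as a phase retrieval problem and proved that $O(n)$ random laser inputs give a stable reconstruction. They tested it against a two-photon scheme. Their result counts input settings, but the accuracy of an experiment is ultimately limited by the number of photons. Under shot noise, summing their row-wise bounds guarantees $d\le\varepsilon$ with $O(n^3/\varepsilon^2)$ photons. This leaves open the true cost, and whether non-classical light can lower it.

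For a single phase, squeezing the dark port of an interferometer beats shot noise [6]. It reaches the Heisenberg scaling $1/\varepsilon$ with photon counting or parity detection [7,8]. Quantum-enhanced tomography of two-mode networks has also been demonstrated [9]. In high dimension, a unitary can be learned from $\Theta(n^2/\varepsilon)$ queries [10], and there are related results for bosonic and fermionic Gaussian unitaries [11,12]. Those high-dimensional protocols process the quantum output of the device, which our setting forbids.

A lossless LON with its detectors measures each photon in an unknown orthonormal basis, so our problem contains the tomography of such measurements. The general bounds for measurement and channel tomography scale as $1/\varepsilon^2$ [13–15]. The channel bounds give $O(n^3/\varepsilon^2)$ for a basis measurement. For the different task of storing and retrieving a basis measurement in fixed dimension, $N$ uses give infidelity $\Theta(N^{-2})$ [16]. We know of no earlier $O(n^2/\varepsilon)$ bound for tomography in this setting.

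In this work we find the optimal photon cost as a function of dimension, accuracy, loss and pulse size. We then extend the lossless result to projective measurements of arbitrary ranks.

### Background: PhaseLift and Gaussian light

Throughout, $c,C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $c,C$ may change from line to line. Inner products are antilinear in the first argument, and $\|\cdot\|_2$ is the Frobenius norm. We write $M_j^\dagger$ for the $j$-th row of $M$.

A laser pulse with amplitudes $\alpha$ produces independent Poisson counts $y_j$ with means $|\langle M_j,\alpha\rangle|^2$. We use the *randomly erased complex Rademacher* (RECR) ensemble of [5], scaled as follows. The entries of $\alpha$ are independent. Each is $0$ with probability $1/2$ and is otherwise uniform on $\sqrt2\{\pm1,\pm i\}$. The PhaseLift program [17] has the following guarantee for this ensemble.

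**Theorem 1** ([5]; see also [18]). *Draw $m\ge Cn$ independent RECR vectors $\alpha^{(l)}$. With probability at least $1-Ce^{-cm}$, the following holds for all $x\in\mathbb C^n$ and all real data $b_l=|\langle x,\alpha^{(l)}\rangle|^2+e_l$. Every minimiser of $\sum_l|\langle\alpha^{(l)},Z\alpha^{(l)}\rangle-b_l|$ over $Z\ge0$ satisfies $\|Z-xx^\dagger\|_2\le Cm^{-1}\sum_l|e_l|$.*

A Gaussian state is specified by a mean in $\mathbb C^n\cong\mathbb R^{2n}$ and a real covariance matrix [19]. We normalise the vacuum covariance to $I$. Squeezing by a factor $\mu$ acts on a mode by the real-linear map

$$T(x+ip)=\mu^{-1/2}x+i\mu^{1/2}p .$$

We also write $T$ for this map applied to every mode.

## LON reconstruction with squeezed light

For a known bound $0\le\gamma\le1/2$, consider the networks

$$\mathcal M_\gamma=\{M\in\mathbb C^{n\times n}:(1-\gamma)I\le M^\dagger M\le I\}.$$

The losses may be unknown and mode dependent. Detector inefficiencies can be included in $M$.

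Suppose we know $M$ to accuracy $\delta$ and program the distribution network to invert our estimate. An erased input port then corresponds to an almost dark output port. If the other ports carry about $\mu$ photons each, the field that leaks into the dark port has size $O(\sqrt\mu\,\delta)$. Filling the erased ports with squeezed light lowers the noise in one quadrature to about $1/\sqrt\mu$. The leak therefore becomes visible when $\mu$ is of order $1/\delta$.

We read the leak from the parity of the photon count. Parity commutes with squeezing and with the unknown row phases, so no reference beam is needed at the output. Each pulse supplies order $n$ bits, and $O(n)$ pulses will reduce the error of the whole matrix by a constant factor.

**Protocol 2** (one round of refinement). *The inputs are an estimate $\hat M\in\mathcal M_\gamma$, a factor $\mu\ge4$ and an integer $m$.*

1. *Set the distribution network to the contraction $W=\sqrt{1-\gamma}\,\hat M^{-1}$.*
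2. *Send $m$ pulses from each of the two ensembles below through $W$ and then $M$. Record the parities $\sigma_j=(-1)^{y_j}$.*
3. *Compute $\hat K$ from (1). Return $\hat KW^{-1}$ with its singular values clipped to $[\sqrt{1-\gamma},1]$.*

### Input ensembles

*Squeezed-erasure ensemble.* Draw a uniformly random set $S$ of erased ports. Draw $g\in\mathbb C^n$ with independent standard normal real and imaginary parts. A port $l\notin S$ receives the coherent state with mean $\sqrt\mu\,g_l$. A port $j\in S$ receives the state with mean $Tg_j$ and covariance $2T^2$. For each pulse, form the vectors

$$z_j=\mathbf 1_{j\in S}\,\sin(\operatorname{Re}g_j)\,\sigma_j,\qquad \xi_l=\mathbf 1_{l\notin S}\,g_l .$$

*Squeezed-vacuum ensemble.* Every port receives the centred state with covariance $T^2$. Put

$$\phi(\tau)=\big[1+(\mu+\mu^{-1}-2)\tau(1-\tau)\big]^{-1/2}.$$

Let $\hat\tau_j$ be the point of $[1-1/\mu,1]$ at which $\phi$ is closest to the empirical mean of $\sigma_j$ over these pulses.

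The estimator in step 3 is

$$\hat K=\operatorname{diag}\big(\sqrt{\hat\tau_j}\big)-\frac{4}{\kappa\mu m}\sum_{l=1}^m z^{(l)}\xi^{(l)\dagger},\qquad \kappa=\frac{e^{-1/3}}9 .\tag{1}$$

### Performance guarantees

We compare this scheme with all *direct-detection protocols*. Such a protocol sends a sequence of pulses through the network, once each, and counts the photons at every output. A pulse may be any $n$-mode state, chosen using earlier counts and private randomness. The protocol *succeeds* if, for each $M\in\mathcal M_\gamma$, its output satisfies $d(\hat M,M)\le\varepsilon$ with probability at least $2/3$.

Counts do not depend on coherences between different total photon numbers. We may therefore regard the $i$-th pulse as containing a definite, random number $\ell_i$ of photons. The *cost* is $\sup_M\mathbb E\sum_i\ell_i$. The protocol has *pulse size at most $k$* if, for every $M$,

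$$\mathbb E\sum_i\ell_i^2\le k\,\mathbb E\sum_i\ell_i .$$

This averaged condition holds in particular if no pulse has more than $k$ photons. The value $k=\infty$ imposes no restriction.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $n\ge2$, $0<\varepsilon\le\varepsilon_0$, $0\le\gamma\le1/2$ and $1\le k\le\infty$. The least cost of a successful direct-detection protocol with pulse size at most $k$ is*

$$\Theta\!\left(\frac{n^2}{\varepsilon^2}\,\min\Big\{1,\ \varepsilon+\gamma+\frac nk\Big\}\right).\tag{2}$$

*The upper bound needs classical processing time polynomial in $n$ and $1/\varepsilon$. For $k=\infty$ it needs only Gaussian inputs. The lower bound holds even if $M$ is known to be $\sqrt{1-\gamma}$ times a unitary.*

*If instead the pulses have unrestricted size but must be mixtures of coherent states, the least cost is $\Theta(n^2/\varepsilon^2)$. Non-adaptive RECR inputs attain it.*

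Thus two-photon interference saves at most a constant factor over a laser. The same is true of every input with $O(1)$ photons per mode. Larger pulses give a gain proportional to $k/n$, until either the loss or the Heisenberg limit stops it. When $\gamma\le\varepsilon$ and $k=\infty$, our protocol uses $O(n^2/\varepsilon)$ photons in $O(n\log(1/\varepsilon)+\log^2(1/\varepsilon))$ pulses. Appendices A–C contain the proofs.

## Projective measurements

Let $(E_j)$ be finitely many orthogonal projectors that sum to the identity on $\mathbb C^n$. One use of the corresponding measurement applies the channel

$$\rho\mapsto\sum_j\operatorname{Tr}(E_j\rho)\,|j\rangle\langle j| .$$

No post-measurement state is returned. The *diamond distance* between two measurements is half the diamond norm of the difference of their channels.

**Theorem 4.** *Let $n\ge2$ and $0<\varepsilon\le\varepsilon_0$. Consider learning an unknown projective measurement on $\mathbb C^n$ to diamond distance $\varepsilon$, with probability at least $2/3$.*

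1. *For arbitrary unknown ranks, $O(n^2/\varepsilon)$ uses in one parallel round suffice, given ancillas and joint quantum operations on them.*
2. *If all ranks are one, $O(n^2/\varepsilon)$ uses also suffice without ancillas, given adaptively chosen entangled inputs.*
3. *For any prescribed ranks that are all at most $2n/3$, every quantum strategy needs $\Omega(n^2/\varepsilon)$ uses.*

Learning a basis measurement thus costs the same, up to constants, as learning a unitary with full access to its output. Part 2 follows directly from Theorem 3. Part 1 rests on an exact simulation: parallel uses of a projective measurement can be converted into equally many parallel uses of one random unitary that diagonalises it. We make no claim about the running time in part 1. The proofs are in Appendices C and D.

## Conclusions

Equation (2) gives the photon cost of characterising a low-loss LON by direct detection. Among classical sources, the RECR scheme of [5] becomes optimal after one correction step. Squeezing its erased ports leads to a protocol that is optimal among all sources, and to optimal tomography of projective measurements.

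These results are theoretical, and the constants have not been optimised. The squeezed protocol assumes an exactly programmable input network and detectors that resolve parity. We do not know whether the cost $O(n^2/\varepsilon)$ is attainable with neither adaptivity nor ancillas.

## Appendix A: Recovery guarantee for laser light

PhaseLift controls each row separately, but the row errors could add up in operator norm. One correction with fresh data prevents this.

**Proposition 5.** *Let $M\in\mathcal M_{1/2}$ and $0<\varepsilon\le1$. A non-adaptive protocol with $O(n/\varepsilon^2)$ RECR laser pulses and cost $O(n^2/\varepsilon^2)$ achieves $d(\hat M,M)\le\varepsilon$ with probability at least $0.95$. Single-photon pulses achieve the same at the same cost.*

### Mathematical preliminaries

We use the eighth-moment case of the main theorem of [20].

**Theorem 6** (Tikhomirov). *Let $X\in\mathbb R^q$ be centred, with identity covariance and $\mathbb E\langle u,X\rangle^8\le A$ for all unit $u$. For $m\ge2q$ independent copies, with probability at least $1-1/q$,*

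$$\Big\|\frac1m\sum_lX_lX_l^{\mathsf T}-I\Big\|\le C_A\Big(\frac{\max_l\|X_l\|^2}{m}+\sqrt{\frac qm}\Big).$$

**Lemma 7.** *Let $z,\alpha\in\mathbb C^n$ be possibly dependent random vectors with $\|\alpha\|^2\le2n$. Suppose that $\langle u,z\rangle$ and $\langle u,\alpha\rangle$ have $L^8$ norm at most $A$ for all unit $u$. Put $\tilde z=z\,\mathbf 1\{\|z\|^4\le mn\}$. For $m\ge800n$ independent copies, with probability at least $0.97$,*

$$\Big\|\frac1m\sum_l\tilde z^{(l)}\alpha^{(l)\dagger}-\mathbb E z\alpha^\dagger\Big\|\le C_A\sqrt{n/m}.$$

*Proof.* Minkowski's inequality gives $\mathbb E\|z\|^4\le A^4n^2$, so $\Pr[\tilde z\ne z]\le A^4n/m$. By Hölder's inequality, $\|\mathbb E(z-\tilde z)\alpha^\dagger\|\le A^4\sqrt{n/m}$.

Form $X\in\mathbb R^{400n}$ from the real and imaginary parts of $(\tilde z,\alpha)$, padded with zeros. Multiply it by an independent random sign. Rescale it by a constant depending on $A$ so that its covariance $\Sigma$ is at most $I$. Let $G\sim\mathcal N(0,I-\Sigma)$ be independent of $X$. Both $X+G$ and $X-G$ satisfy the hypotheses of Theorem 6.

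We have $\|X\|^2\le C_A\sqrt{mn}$. By standard Gaussian bounds [21], with probability at least $0.98$ we have $\max_l\|G_l\|^2\le C\sqrt{mn}$, and the sample covariance of $G$ has error at most $C\sqrt{n/m}$. The identity

$$2XX^{\mathsf T}=(X+G)(X+G)^{\mathsf T}+(X-G)(X-G)^{\mathsf T}-2GG^{\mathsf T}$$

now bounds the sample covariance error of $X$ by $C_A\sqrt{n/m}$, with probability at least $0.97$. Its off-diagonal blocks give the claim. ∎

### Proof of Proposition 5

*Step 1: rough rows.* Send $m_0=Cn$ pulses $\sqrt\lambda\,\alpha$, where $\lambda$ is a large constant. Put $I_j=|\langle M_j,\alpha\rangle|^2$. The noise $y_j/\lambda-I_j$ has second moment at most $1/\lambda$. By Chebyshev's inequality, its empirical mean absolute value exceeds $2/\sqrt\lambda$ with probability at most $1/m_0$.

Apply Theorem 1 and a union bound over the rows. With probability at least $0.98$, all PhaseLift solutions satisfy $\|Z_j-M_jM_j^\dagger\|\le1/8$. Let $w_j$ be a leading unit eigenvector of $Z_j$, and put $c_j=\langle w_j,M_j\rangle$. Then

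$$1\ge|c_j|^2\ge\|M_j\|^2-1/4\ge1/4 .$$

We condition on such vectors $w_j$.

*Step 2: an unbiased matrix estimate.* Send two fresh RECR pulses $\alpha,\alpha'$, with counts $y,y'$. Put

$$z_j=(y_j-y_j')\langle w_j,\alpha\rangle .$$

The entries of $\alpha$ satisfy $\mathbb E\alpha_a=\mathbb E\alpha_a^2=0$, $\mathbb E|\alpha_a|^2=1$ and $\mathbb E|\alpha_a|^4=2$. Hence $\mathbb E[I_j\alpha\alpha^\dagger]=\|M_j\|^2I+M_jM_j^\dagger$, and

$$\mathbb Ez\alpha^\dagger=\operatorname{diag}(c_j)\,M .$$

*Step 3: moments.* Fix a unit vector $u$. We show that $\sum_ju_jz_j$ has bounded $L^8$ norm. Its shot-noise part is

$$\sum_ju_j(y_j-I_j-y_j'+I_j')\langle w_j,\alpha\rangle .$$

Given the inputs, the summands are independent and centred. The $j$-th summand has $L^8$ norm $O(|u_j|)$, because linear forms in $\alpha$ are subgaussian and Poisson moments are polynomials in the mean. The Marcinkiewicz–Zygmund and Minkowski inequalities bound the $L^8$ norm of the sum by a constant.

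The remaining part is

$$\sum_{a,b,c}R_{abc}\big[(\bar\alpha_a\alpha_b-\delta_{ab})-(\bar\alpha'_a\alpha'_b-\delta_{ab})\big]\alpha_c,\qquad R_{abc}=\sum_ju_j\bar M_{ja}M_{jb}\bar w_{jc}.$$

Since $\|M\|\le1$, we have $\|R\|_2\le1$. Split each of the two sums according to which indices coincide. With one exception, each resulting piece is a sum of products of bounded, centred functions of distinct independent variables. Such a piece has $L^2$ norm $O(\|R\|_2)$.

The exception is $a=c\ne b$ in the unprimed sum. Writing $|\alpha_a|^2=(|\alpha_a|^2-1)+1$ leaves the extra term $\sum_b(\sum_{a\ne b}R_{aba})\alpha_b$. Its coefficient vector has norm at most $2$, because $\sum_aR_{aba}=\sum_ju_jc_jM_{jb}$.

The remaining part therefore has bounded $L^2$ norm. It has degree at most three in independent variables whose atoms have probability at least $1/8$. For such functions, hypercontractivity gives $\|f\|_{L^8}\le C\|f\|_{L^2}$ [22].

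*Step 4: normalisation.* Apply Lemma 7 to $m=\lceil Cn/\varepsilon^2\rceil$ pairs. With probability at least $0.97$ it gives a matrix $\tilde M$ with

$$\|\tilde M-\operatorname{diag}(c_j)M\|\le\rho,$$

where $\rho\le1/8$ is as small a constant multiple of $\varepsilon$ as we wish. The numbers $s_j=\operatorname{Re}(\tilde Mw_j)_j$ satisfy $|s_j-|c_j|^2|\le\rho$. Thus $\hat M=\operatorname{diag}(s_j^{-1/2})\tilde M$ satisfies $d(\hat M,M)\le C\rho\le\varepsilon$. If some $s_j\le0$, we return $I$.

Each pulse has mean photon number $O(n)$, which gives the cost. Finally, a laser pulse $\alpha$ can be replaced by a Poisson number, of mean $\|\alpha\|^2$, of single photons in the mode $\alpha/\|\alpha\|$. The summed counts have the same law. ∎

## Appendix B: Recovery guarantee for Protocol 2

### Mathematical preliminaries

We use four standard facts about Gaussian states [19].

- **(G1)** A network $K$ maps mean $\zeta$ and covariance $\Sigma$ to $K\zeta$ and $K\Sigma K^\dagger+I-KK^\dagger$. Here complex matrices act on $\mathbb R^{2n}$.
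- **(G2)** Squeezing a mode commutes with the parity of that mode.
- **(G3)** If $\Sigma\ge I$, the state is a mixture of coherent states with means $\beta\sim\mathcal N(\zeta,\Sigma-I)$. Given $\beta$, the parities are independent with means $e^{-|\beta_j|^2/2}$.
- **(G4)** A centred single-mode Gaussian state has mean parity $(\det\Sigma)^{-1/2}$.

We also note that clipping the singular values of an estimate to $[\sqrt{1-\gamma},1]$ at most doubles its distance $d$ from $M\in\mathcal M_\gamma$. This follows from Weyl's inequality.

### One round

**Lemma 8.** *There are absolute constants $\theta_0\in(0,1)$ and $C_0$ with the following property. Let $M,\hat M\in\mathcal M_\gamma$ satisfy $d(\hat M,M)\le\delta$. Let $\mu\ge4$, $\mu(\delta+\gamma)\le\theta_0$ and $s\ge1$. Run Protocol 2 with*

$$m=\big\lceil C_0(n+s)/(\mu\delta)^2\big\rceil .$$

*With probability at least $1-e^{-s}$, its output is within distance $\delta/20$ of $M$.*

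*Proof.* Put $\theta=\mu(\delta+\gamma)$. For some diagonal unitary $D$ we have $\|DMW-\sqrt{1-\gamma}\,I\|\le\delta$. Row phases do not affect the counts. We may therefore replace $MW$ by the matrix $K$ that differs from it by row phases and has a positive diagonal. If $K_{\rm off}$ is its off-diagonal part, then

$$\|K_{\rm off}\|\le2\delta,\qquad \|K-I\|\le3\delta+\gamma\le3\theta/\mu .\tag{3}$$

*Step 1: a classical model for the parities.* Consider the squeezed-erasure ensemble. Fix $S$, let $P$ project onto its modes, and put $Q=I-P$. Given $g$, the input has mean $TPg+\sqrt\mu\,Qg$ and covariance $2T^2P+Q$.

By (G2), we may apply $T^{-1}$ to the outputs in $S$ without changing the joint law of their parities. Put $L=T^{-1}PKPT$. By (G1), the resulting state on $S$ has mean and covariance

$$Lg+\sqrt\mu\,T^{-1}PKQg,\qquad \Sigma=2LL^{\mathsf T}+T^{-1}(P-PKPK^\dagger P)T^{-1}.$$

Since $\|T\|=\|T^{-1}\|=\sqrt\mu$, (3) gives $\|L-P\|\le3\theta$ and $\|\Sigma-2P\|\le C\theta$. For small $\theta_0$ we thus have $\Sigma\ge P$. This is the purpose of the factor $2$ in the input covariance.

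Let $h$ be an independent copy of $g$, and put

$$\beta=Lg+\sqrt\mu\,T^{-1}PKQg+(\Sigma-P)^{1/2}h .\tag{4}$$

By (G3), we may regard the parities in $S$ as independent given $(g,h)$, with means $e^{-|\beta_j|^2/2}$. The linear map $(g,h)\mapsto\beta$ differs from $(g,h)\mapsto P(g+h)$ by $O(\theta)$ in operator norm.

*Step 2: the mean of the estimator.* For $j\in S$, define real numbers $\kappa_j,\kappa_j'$ by

$$\kappa_j+i\kappa_j'=\mathbb E\big[\sin(\operatorname{Re}g_j)\,\beta_je^{-|\beta_j|^2/2}\,\big|\,S\big].$$

First replace $\beta_j$ by $g_j+h_j$. Its real part $b$ has variance $2$, and $\mathbb E[\sin(\operatorname{Re}g_j)\mid b]=e^{-1/4}\sin(b/2)$. The expectation becomes

$$\frac{e^{-1/4}}{\sqrt3}\,\mathbb E\big[b\sin(b/2)e^{-b^2/2}\big]=\frac{e^{-1/4}}{\sqrt3}\cdot\frac{e^{-1/12}}{3\sqrt3}=\kappa .$$

The function $\beta\mapsto\beta e^{-|\beta|^2/2}$ is Lipschitz, and $\mathbb E|\beta_j-g_j-h_j|\le C\theta$. Hence $\kappa_j=\kappa+O(\theta)$ and $\kappa_j'=O(\theta)$.

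For $l\notin S$, (4) shows that $\beta_j$ depends on $g_l$ only through the term $\mu\operatorname{Re}(K_{jl}g_l)+i\operatorname{Im}(K_{jl}g_l)$. Gaussian integration by parts in $g_l$ gives

$$\mathbb E[z_j\bar g_l\mid S]=-(\mu\kappa_j-i\kappa_j')K_{jl}.$$

Therefore $\mathbb E[z\xi^\dagger\mid S]=-\mu(\kappa I+\Delta_S)PKQ$, where $\Delta_S$ is diagonal and $\|\Delta_S\|\le C\theta$. We have $\|PKQ\|\le2\delta$ and $\mathbb E_S\,PKQ=K_{\rm off}/4$. It follows that

$$\Big\|\frac4{\kappa\mu}\mathbb Ez\xi^\dagger+K_{\rm off}\Big\|\le C\theta\delta .\tag{5}$$

*Step 3: fluctuations.* Fix a real unit vector $u$ and condition on $S$. The conditional mean of $\langle u,z\rangle$ given $(g,h)$ is

$$f(g,h)=\sum_{j\in S}u_j\sin(\operatorname{Re}g_j)\,e^{-|\beta_j|^2/2}.$$

This function is odd, so it is centred. It is $C$-Lipschitz by Cauchy–Schwarz and Step 1, so it is subgaussian by Gaussian concentration. Given $(g,h)$, the difference $\langle u,z\rangle-f$ is a sum of independent centred terms bounded by $2|u_j|$. Thus $\langle u,z\rangle$ is subgaussian with an absolute constant, uniformly in $S$.

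The same holds for complex unit $u$, and for $\langle\xi,v\rangle$ with $v$ a unit vector. Their product is subexponential. Bernstein's inequality and $1/4$-nets of the two unit spheres [21] give, with probability at least $1-e^{-s}/2$,

$$\Big\|\frac1m\sum_lz^{(l)}\xi^{(l)\dagger}-\mathbb Ez\xi^\dagger\Big\|\le C\sqrt{\frac{n+s}m}.\tag{6}$$

*Step 4: the diagonal.* Put $\tau_j=K_{jj}^2$. By (3), $1-\tau_j\le6\theta/\mu$, so $\tau_j\in[1-1/\mu,1]$. In the squeezed-vacuum ensemble, apply $T^{-1}$ to output $j$. By (G1), its covariance is

$$\tau_jI+(1-\tau_j)T^{-2}+\sum_{l\ne j}T^{-1}K_{jl}(T^2-I)\bar K_{jl}T^{-1}.$$

The first two terms add up to $I+O(\theta)$ and have determinant $\phi(\tau_j)^{-2}$. The last sum has norm at most $4\mu^2\delta^2$. By (G4),

$$\mathbb E\sigma_j=\phi(\tau_j)+O(\mu^2\delta^2).$$

For $\mu\ge4$, differentiation gives $\phi'\ge\mu/23$ on $[1-1/\mu,1]$. Hoeffding's inequality and a union bound now give, with probability at least $1-e^{-s}/2$,

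$$\max_j|\hat\tau_j-\tau_j|\le C\theta\delta+\frac C\mu\sqrt{\frac{n+s}m}.\tag{7}$$

Together, (5)–(7) give $\|\hat K-K\|\le C(\theta_0+C_0^{-1/2})\delta$. Choose the constants so that this is at most $\delta/60$. Multiplication by $W^{-1}$ increases the error by at most a factor $\sqrt2$, and clipping by at most a factor $2$. ∎

### Proof of the upper bounds in Theorem 3

In both ensembles, the photon number at each port has mean $\Theta(\mu)$ and second moment $O(\mu^2)$. The network $W$ creates no photons and transmits at least half of them on average. Thus the pulses entering $M$ satisfy $\mathbb E\ell\le Cn\mu$ and $\mathbb E\ell^2\le C_1n\mu\,\mathbb E\ell$, for an absolute constant $C_1$. Put

$$\mu_*=\min\Big\{\frac{\theta_0}{2\gamma},\ \frac k{C_1n}\Big\}.$$

Below we use Proposition 5 with single photons if $k<\infty$, and with laser light otherwise.

If $\mu_*<4$, then $\gamma+n/k\ge c$ and Proposition 5 already gives (2). The same proposition gives the upper bound for classical light.

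Otherwise put $\delta_t=2^{-t}\theta_0/8$, and require $\varepsilon_0<\delta_0$. Proposition 5 and clipping give an estimate in $\mathcal M_\gamma$ with error at most $\delta_0$, at cost $O(n^2)$. Let $r$ be the least integer with $\delta_r\le\varepsilon$. For $t=0,\dots,r-1$, apply Lemma 8 with

$$\delta=\delta_t,\qquad \mu_t=\min\Big\{\frac{\theta_0}{2\delta_t},\ \mu_*\Big\},\qquad s_t=r-t+3 .$$

As in [10], the cheap early rounds are run with higher confidence. The total failure probability is at most $0.05+\sum_te^{-s_t}\le0.08$. The pulse size is at most $k$. Whether or not earlier rounds succeed, round $t$ costs at most

$$\frac{Cn(n+s_t)}{\mu_t\delta_t^2}\le Cs_tn^2\Big(\frac1{\delta_t}+\frac{\gamma+n/k}{\delta_t^2}\Big).$$

Since $\delta_t>2^{r-t-1}\varepsilon$, these costs sum to the order stated in (2).

If $\gamma\le\varepsilon$ and $k=\infty$, then $\mu_t\delta_t=\theta_0/2$. Round $t$ then uses $O(n+s_t)$ pulses, which gives the pulse count quoted after Theorem 3. The processing consists of semidefinite programs solved to constant accuracy, averages and singular value decompositions. ∎

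## Appendix C: Proof of the lower bounds

### A hard family

Let $\Pi$ project onto the first $a$ coordinates, where $n/3\le a\le2n/3$. A matrix $B\in\mathbb C^{a\times(n-a)}$ has $q=2a(n-a)\ge4n^2/9$ real coordinates. Draw them independently from $\mathcal N(0,v)$, where $v=c/n$ is small enough that $\Pr[\|B\|>1]\le0.01$. Put

$$H=\begin{pmatrix}0&B\\B^\dagger&0\end{pmatrix},\qquad U_B=e^{itH},\qquad P_B=U_B^\dagger\Pi U_B,\qquad t=A\varepsilon .$$

Call a matrix $\hat P$ *good for $B$* if $\|B\|\le1$ and $\|\hat P-P_B\|\le5\varepsilon$.

**Lemma 9.** *There is an absolute constant $A$ such that, whenever $A\varepsilon\le0.1$, each fixed $\hat P$ is good for $B$ with probability at most $2^{-20q}$.*

*Proof.* Let $\|B\|,\|B'\|\le1$, and expand $P_B$ in nested commutators. The linear terms of $P_B$ and $P_{B'}$ differ by exactly $t\|B-B'\|$ in norm. The higher terms differ by at most

$$\sum_{r\ge2}\frac{r(2t)^r}{r!}\|B-B'\|\le\frac t2\|B-B'\|.$$

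So $\|P_B-P_{B'}\|\ge t\|B-B'\|/2$. The matrices for which $\hat P$ is good thus have operator-norm diameter at most $20/A$. They lie in a Euclidean ball of radius $\rho=20\sqrt n/A$. Its Gaussian measure is at most $(e\rho^2/(qv))^{q/2}\le(C/A)^q$. ∎

We fix this $A$ and require $\varepsilon_0\le0.1/A$.

### The Heisenberg bound

The next lemma is a version of the unitary lower bound of [10]. We prove it directly by a dimension count in the style of [23].

**Lemma 10.** *Suppose a quantum algorithm makes $N$ calls to $U_B$ and outputs a good $\hat P$ with probability at least $1/2$, averaged over $B$. Then $Nt>q$.*

*Proof.* Purify the algorithm and defer its measurements. Its final state has a Taylor expansion $\psi_B=\sum_r\psi_r(B)$. Here $\psi_r$ is a homogeneous polynomial of degree $r$ in the coordinates of $B$, and $\|\psi_r(B)\|\le(Nt)^r/r!$ when $\|B\|\le1$.

Suppose that $Nt\le q$. The terms of degree above $10q$ have total norm at most $\sum_{r>10q}(e/10)^r<0.01$. The other terms lie in a fixed subspace of dimension at most $\binom{11q}q\le2^{11q}$. Let $\Lambda$ project onto it.

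Let $\mathsf E(d\hat P)$ be the final measurement. Replacing $\psi_B$ by $\Lambda\psi_B$ changes probabilities by at most $0.02$, and $\Lambda\psi_B\psi_B^\dagger\Lambda\le\Lambda$. By Lemma 9, the success probability is at most

$$0.02+\int\Pr_B[\hat P\text{ is good}]\ \operatorname{Tr}\big(\Lambda\,\mathsf E(d\hat P)\big)\le0.02+2^{-9q}<\frac12 .\qquad∎$$

### Proof of the lower bounds in Theorem 3

Take a successful protocol of cost $\bar N$, and run it on $M=\sqrt{1-\gamma}\,U_B$. If $d(\hat M,M)\le\varepsilon$, then

$$\hat P=\hat M^\dagger\Pi\hat M/(1-\gamma)$$

is within $5\varepsilon$ of $P_B$, because row phases commute with $\Pi$.

By enlarging the private randomness, we may assume that each pulse is a pure state of definite photon number. Abort before any pulse that would make $\sum_i\ell_i>20\bar N$ or $\sum_i\ell_i^2>20k\bar N$. By Markov's inequality, the output is still good with probability at least $2/3-0.1-0.01>1/2$.

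*The term $\varepsilon$.* A pulse of $\ell$ photons is a symmetric vector in $(\mathbb C^n)^{\otimes\ell}$. It can be processed by $\ell$ calls to $U_B$, followed by loss and detection, which do not depend on $B$. Lemma 10 gives

$$\bar N\ge cn^2/\varepsilon .\tag{8}$$

*The terms $\gamma$ and $n/k$.* We bound the Fisher information of a pulse $\psi$ with $\ell$ photons, using a Casimir identity as in [24] and the purification method of [25].

The derivative of $U_B$ in its $b$-th coordinate is $iU_BG_b$, where

$$G_b=t\int_0^1e^{-istH}(\partial_bH)e^{istH}\,ds .$$

The Hermitian matrices $G_b$ are the images of an orthonormal basis under a linear map of norm at most $\sqrt2\,t$, with respect to the Frobenius norm. So for any non-negative quadratic form $\mathcal Q$,

$$\sum_b\mathcal Q(G_b)\le2t^2\sum_X\mathcal Q(X),\tag{9}$$

where $X$ runs over an orthonormal basis of the Hermitian matrices. Recall that $\sum_XX^2=nI$ and that $\sum_XX\otimes X$ is the swap. Also, a fixed measurement of a pure state $\chi$ has Fisher information at most $4\|\dot\chi\|^2$.

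Uniform loss is a post-processing of the lossless counts. Apply (9) to $\mathcal Q(G)=\|\sum_{p=1}^\ell G^{(p)}\psi\|^2$, where $G^{(p)}$ acts on photon $p$. This bounds the trace of the Fisher information by $8t^2\ell(n+\ell)$.

For $\gamma>0$ there is a second bound. Each photon undergoes the isometry

$$Jx=\sqrt{1-\gamma}\,U_Bx\oplus\sqrt\gamma\,Rx ,$$

and the counts do not depend on the unitary $R$. To differentiate in coordinate $b$, choose a path with $R=I$ and $\dot R=-i(1-\gamma)G_b/\gamma$ at the point considered. Then $J^\dagger\dot J=0$ and $\dot J^\dagger\dot J=(1-\gamma)G_b^2/\gamma$. The cross terms between photons vanish, so

$$\|\partial_b(J^{\otimes\ell}\psi)\|^2\le\gamma^{-1}\sum_p\|G_b^{(p)}\psi\|^2 .$$

By (9), the trace of the Fisher information is at most $8t^2n\ell/\gamma$.

Now fix the private randomness. The record $Y$ of the non-empty pulses takes finitely many values, with probabilities $p_y(B)$ that are analytic in $B$. The chain rule for Fisher information and the abort rule give, for almost every $B$,

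$$\sum_y\frac{\|\nabla p_y\|^2}{p_y}\le160\,t^2\bar N\min\{n+k,\ n/\gamma\}.$$

The Gaussian logarithmic Sobolev inequality states that

$$\mathbb E[p\log p]-\mathbb Ep\,\log\mathbb Ep\le\frac v2\,\mathbb E\frac{\|\nabla p\|^2}p .$$

Summing it over $y$, as in [26], bounds the mutual information:

$$I(B;Y)\le C\varepsilon^2\bar N\min\{1+k/n,\ 1/\gamma\}.$$

Averaging over the private randomness gives the same bound for $I(B;\hat P)$.

On the other hand, the event that $\hat P$ is good has probability at least $1/2$ under the joint law. It has probability at most $2^{-20q}$ under the product of the marginals. Data processing for relative entropy gives $I(B;\hat P)\ge(10q-1)\log2\ge q$. Hence

$$\bar N\ge c\,\frac{n^2}{\varepsilon^2}\max\Big\{\gamma,\ \frac n{n+k}\Big\}.\tag{10}$$

Together, (8) and (10) give the lower bound in (2).

*Classical light.* A coherent input $\alpha$ to $U_B$ gives the same counts as the input $\sqrt2\,\alpha$ to $U_B/\sqrt2$. A classical protocol thus yields, at twice the cost, a protocol for the hard family with $\gamma=1/2$. By (10), its cost is $\Omega(n^2/\varepsilon^2)$. ∎

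## Appendix D: Proof of Theorem 4

### Moving the adaptivity behind the device

Parallel estimation of a unitary with $O(n^2/\varepsilon)$ calls is known for average-case error [27] and has been reported for diamond distance [28]. We derive the form we need from Protocol 2. The use of a second, Fourier, basis to fix phases follows [10].

**Lemma 11.** *Let $V\in U(n)$ be unknown, and suppose its quantum output is accessible. With probability at least $0.79$, $O(n^2/\varepsilon)$ parallel calls yield a unitary $\hat V$ with $\min_{|\omega|=1}\|\hat V-\omega V\|\le\varepsilon$.*

*Proof.* Let $F$ be the unitary Fourier matrix. Suppose that unitaries $X,\hat X$ satisfy

$$d(\hat X,X)\le2\rho,\qquad d(F\hat XF^\dagger,FXF^\dagger)\le2\rho .$$

Then $\hat XX^\dagger$ is within $2\rho$ of both $D$ and $F^\dagger D'F$, for some diagonal unitaries $D,D'$. The second matrix has constant diagonal, so $\|D-D_{11}I\|\le8\rho$. Hence $\|\hat X-D_{11}X\|\le10\rho$.

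Given estimates of $X$ and $FXF^\dagger$ with $d$-error at most $\rho$, choose any unitary $\hat X$ that is consistent with both to within $\rho$. It determines $X$ up to a global phase with error at most $10\rho$.

Apply this to $X=V$, using Proposition 5 with $\rho=\delta_0/10$, to obtain a first estimate. Now suppose that $\hat V$ has error at most $\delta_t$, and put $X=\hat V^\dagger V$. Both $X$ and $FXF^\dagger$ are within distance $\delta_t$ of $I$. Apply Lemma 8 to each, with $\gamma=0$, estimate $I$ and the parameters of Appendix B for $k=\infty$. This gives $\rho=\delta_t/20$, so $\hat V\hat X$ has error at most $\delta_{t+1}$.

In every round $W=I$. The only data-dependent operation is $\hat V^\dagger$, and it acts after $V$. All pulses can therefore be sent through $V$ at once and processed later. The total failure probability is at most $0.16$.

Each pulse undergoes only number-preserving operations and photon counting. We may thus sample it in advance as a pure state of definite photon number $\ell$, which needs $\ell$ calls. Abort if the total exceeds twenty times its mean, which is $O(n^2/\varepsilon)$. This adds at most $0.05$ to the failure probability. ∎

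### From a measurement to a unitary

Write $E_j=U^\dagger\Pi_jU$, where the $\Pi_j$ project onto consecutive coordinate blocks of sizes $r_j$. Let $\mathcal G=\prod_jU(r_j)$ be the group of block-diagonal unitaries. The next lemma adapts the random purification technique of [29]; see also [15].

**Lemma 12.** *Let $\Psi\in(\mathbb C^n)^{\otimes N}$ be a unit vector. With ancillas, $N$ parallel uses of the measurement suffice to prepare exactly*

$$\int_{\mathcal G}(gU)^{\otimes N}\,\Psi\Psi^\dagger\,(gU)^{\dagger\otimes N}\,dg ,$$

*where $dg$ is the Haar probability measure. The state sent to the device does not depend on $U$ or on the ranks. The later processing depends on the ranks but not on $U$.*

*Proof.* Give each register a label in $\mathcal K=\mathbb C^N$, and define

$$J\Psi=\frac1{\sqrt{N!}}\sum_{\pi\in S_N}\pi\Psi\otimes\pi|1,\dots,N\rangle .$$

This is an isometry into $\operatorname{Sym}^N(\mathbb C^n\otimes\mathcal K)$ that intertwines the actions of $U(n)$. Send the $\mathbb C^n$ registers of $J\Psi$ to the device and keep the labels. This amounts to measuring $(\Pi_j)$ on each such register of $\Phi=JU^{\otimes N}\Psi$ and then discarding it.

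Write $\Phi=\sum_\nu\Phi_\nu$, where $\nu_j$ counts the registers in block $j$. Project $\Phi$ onto an outcome string with counts $\nu$, and sort the registers and their labels by outcome. By symmetry, the resulting vector depends only on $\nu$. It lies in

$$\bigotimes_j\operatorname{Sym}^{\nu_j}(\mathbb C^{r_j}\otimes\mathcal K).\tag{11}$$

After multiplication by the square root of the number of such strings, this map is a $\mathcal G$-equivariant unitary from the sector $\nu$ onto (11). So we sort the labels and forget the string except for $\nu$. We then hold the label marginal of $\Phi_\nu\Phi_\nu^\dagger$, viewed in (11).

Schur–Weyl duality gives $(\mathbb C^r)^{\otimes p}=\bigoplus_\lambda\mathcal Q^r_\lambda\otimes\mathcal S_\lambda$, where $\mathcal Q^r_\lambda$ and $\mathcal S_\lambda$ are irreducible representations of $U(r)$ and $S_p$. Consequently

$$\operatorname{Sym}^p(\mathbb C^r\otimes\mathcal K)=\bigoplus_\lambda\mathcal Q^r_\lambda\otimes\mathcal Q^N_\lambda\otimes\mathbb C\Omega_\lambda ,$$

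where $\Omega_\lambda$ spans the invariant vectors of $\mathcal S_\lambda\otimes\mathcal S_\lambda$. Applying this to each factor of (11) gives

$$\operatorname{Sym}^N(\mathbb C^n\otimes\mathcal K)\cong\bigoplus_{\boldsymbol\lambda}\mathcal A_{\boldsymbol\lambda}\otimes\mathcal B_{\boldsymbol\lambda},\qquad \mathcal A_{\boldsymbol\lambda}=\bigotimes_j\mathcal Q^{r_j}_{\lambda_j},\quad\mathcal B_{\boldsymbol\lambda}=\bigotimes_j\mathcal Q^N_{\lambda_j}.$$

The spaces $\mathcal A_{\boldsymbol\lambda}$ are pairwise inequivalent irreducible representations of $\mathcal G$, and $\mathcal G$ acts trivially on $\mathcal B_{\boldsymbol\lambda}$. Let $\Phi_{\boldsymbol\lambda}$ be the components of $\Phi$.

On the $j$-th group of sorted labels, measure $\lambda_j$ and discard $\mathcal S_{\lambda_j}$. Then append the maximally mixed state on $\mathcal A_{\boldsymbol\lambda}$. The result is

$$\bigoplus_{\boldsymbol\lambda}\frac{I_{\mathcal A_{\boldsymbol\lambda}}}{\dim\mathcal A_{\boldsymbol\lambda}}\otimes\operatorname{Tr}_{\mathcal A_{\boldsymbol\lambda}}\Phi_{\boldsymbol\lambda}\Phi_{\boldsymbol\lambda}^\dagger=\int_{\mathcal G}g^{\otimes N}\Phi\Phi^\dagger g^{\dagger\otimes N}\,dg ,$$

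by Schur's lemma. This state is supported on the range of $J$. Undoing $J$ completes the proof. ∎

### Completing the proof

*Part 1.* Use $400n^2$ calls on maximally mixed inputs. Outcome $j$ has probability $r_j/n$, and the vector of empirical frequencies has mean squared error at most $1/(400n^2)$. By Markov's inequality, rounding recovers all the ranks with probability at least $0.99$.

In the same parallel round, apply Lemma 12 to the input state of Lemma 11. We obtain the state that Lemma 11 would receive from $V=gU$, for a single random $g\in\mathcal G$. Every such $V$ satisfies $V^\dagger\Pi_jV=E_j$. Return the projectors $\hat V^\dagger\Pi_j\hat V$. Their diamond distance from the true measurement is at most $\min_{|\omega|=1}\|\hat V-\omega V\|$. This is at most $\varepsilon$ with probability at least $0.78$.

*Part 2.* Measuring each register of a symmetric $\ell$-register state and tallying the outcomes simulates photon counting behind $U$. Run the protocol of Appendix B with $\gamma=0$ and $k=\infty$, and abort at twenty times its cost. With probability at least $0.87$ it returns a unitary $\hat M$ with $d(\hat M,U)\le\varepsilon$. The basis measurement defined by $\hat M$ is then within diamond distance $\varepsilon$ of the true one.

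*Part 3.* If all ranks are at most $2n/3$, some set of outcomes has total rank $a\in[n/3,2n/3]$. Order these outcomes first, and take $E_j=U_B^\dagger\Pi_jU_B$ with $U_B$ as in Appendix C. Each use of this measurement can be simulated by one call to $U_B$. If an estimate has diamond error at most $\varepsilon$, the sum of its effects over the chosen outcomes is within $\varepsilon$ of $P_B$. Lemma 10 therefore gives $N>q/t\ge cn^2/\varepsilon$. ∎
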